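# Sharp Line Search Thresholds for Dai–Liao Spectral Conjugate Gradient Methods in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how inexact the line search may be in the modified Dai–Liao spectral conjugate gradient method. Near a minimizer of a function of two variables, with Hessian condition number $\kappa$, the worst-case number of iterations needed to halve the error is of order $\log\kappa$ when the strong Wolfe parameter $\sigma$ is small. For an explicit range of methods we find the exact value of $\sigma$ at which this number jumps to order $\kappa$. It is $1/7$ for the Hager–Zhang formula, $1/3$ for the Dai–Kou formula, and about $3/5$ for the spectral version of the latter. Without the spectral parameter, every descent Dai–Liao method can need order $\kappa$ iterations once $\sigma\ge\sqrt3/2$. With it, any $\sigma<1$ can be accommodated. In three or more variables the modified method has no such threshold.

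## 1. Introduction

We work in $\mathbb R^m$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and we seek a minimizer of a smooth function $f$. A line search method produces points $x_{n+1}=x_n+\alpha_nd_n$ with $\alpha_n>0$. Write $g_n=\nabla f(x_n)$, $s_n=x_{n+1}-x_n$ and $y_n=g_{n+1}-g_n$. The stepsize is required to satisfy the strong Wolfe conditions

$$f(x_{n+1})\le f(x_n)+\delta\alpha_n\langle g_n,d_n\rangle,\qquad |\langle g_{n+1},d_n\rangle|\le-\sigma\langle g_n,d_n\rangle, \tag{1}$$

where $\delta,\sigma\in(0,1)$.

Conjugate gradient (CG) methods take $d_0=-g_0$ and $d_{n+1}=-g_{n+1}+\beta_nd_n$. Dai and Liao [7] added a correction to the Hestenes–Stiefel parameter and obtained

$$\beta_n^{DL}=\frac{\langle g_{n+1},y_n\rangle-t\langle g_{n+1},s_n\rangle}{\langle d_n,y_n\rangle}.$$

Babaie-Kafaki and Ghanbari [3] introduced the descent family

$$t=p\frac{\|y_n\|^2}{\langle s_n,y_n\rangle}-q\frac{\langle s_n,y_n\rangle}{\|s_n\|^2},\qquad p>\tfrac14>q .$$

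The pair $(p,q)=(2,0)$ gives the formula of Hager and Zhang [10], and $(1,0)$ gives that of Dai and Kou [6].

Spectral CG methods also multiply the gradient by a parameter $\theta_{n+1}$. Jian et al. [11] chose it by a quasi-Newton argument. Faramarzi and Amini [9] combined their method with the modified secant vector of Li and Fukushima [13] and Zhou and Zhang [17], which under (1) is

$$z_n=y_n+\nu\|g_n\|^rs_n .$$

We call the resulting method MSCG. Sahu, Sharma, Gautam and Reich [16] extended it to all $p$ and $q$. Their method, MDDLSCG, uses $d_0=-g_0$ and

$$d_{n+1}=-\theta_{n+1}g_{n+1}+\frac{\langle g_{n+1},z_n\rangle-t_n\langle g_{n+1},s_n\rangle}{\langle d_n,z_n\rangle}\,d_n,\qquad t_n=p\frac{\|z_n\|^2}{\langle s_n,z_n\rangle}-q\frac{\langle s_n,z_n\rangle}{\|s_n\|^2}. \tag{2}$$

The spectral parameter comes from the candidate

$$\hat\theta_{n+1}=1-(t_n-\chi)\frac{\langle g_{n+1},s_n\rangle}{\langle g_{n+1},z_n\rangle}, \tag{3}$$

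where $\chi=0$ and $\chi=1$ give the two rules of [16]. If $\hat\theta_{n+1}$ is defined and lies in a window $[\theta_{\min},\tau]$, it is *accepted* and $\theta_{n+1}=\hat\theta_{n+1}$. Otherwise it is *rejected* and $\theta_{n+1}=1$. In [16], $\theta_{\min}=\frac1{4p}+|q|+\eta$ with $\eta>0$.

The convergence theorem of [16] gives $\liminf\|g_n\|=0$ and makes no distinction among the parameter values. The experiments there, on the two-variable Beale function, show a marked dependence on $\sigma$. Moreover, $p$, $q$ and the spectral parameter have no effect at all when the line search is exact. This suggests a question: *how much line search error does a given choice of parameters tolerate, and does the spectral parameter increase that amount?*

The best choice of $t$ is among the open problems listed by Andrei [1]. It has mostly been studied through the matrix that generates a single direction [2, 3, 4]. The rate results of Crowder and Wolfe [5], Powell [14] and Das Gupta et al. [8] concern exact searches, so they cannot distinguish these parameters. The closest precedent in spirit is Powell's comparison [15] of the BFGS and DFP methods with unit steps on quadratics of two variables. We know of no earlier threshold in $\sigma$ for the rate of the family (2), and of no earlier proof that the spectral parameter (3) improves the order of the worst-case iteration count.

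The purpose of this paper is to supply both for functions of two variables. Theorem 5 gives a logarithmic bound below an explicit value of $\sigma$. Theorem 8 constructs runs as slow as steepest descent, and Corollary 9 identifies the parameters for which the two results meet. Section 5 treats higher dimensions.

## 2. Preliminaries

This section fixes the setting and reduces the planar iteration to a recurrence for two slopes. Throughout, we assume

$$p>\tfrac14>q,\qquad \nu\ge0,\qquad r>0,\qquad \max\Big\{\frac1{4p},\,1-p+q\Big\}<\theta_{\min}\le1\le\tau . \tag{4}$$

Since $1-p\le\frac1{4p}$, this covers every window of [16] that contains the default value $1$. The choice $\theta_{\min}=\tau=1$ switches the spectral parameter off, and $\nu=0$ then recovers the family of [3].

Fix $\mu>0$, let $\kappa\ge2$ and put $L=\kappa\mu$. A run of (1)–(3) is *admissible* if the following conditions hold for some symmetric matrix $H$ with extreme eigenvalues $\mu$ and $L$.

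- **(H1)** The iterates and a stationary point $x^*$ lie in an open convex set on which $f$ is $C^2$ and $\|\nabla^2f-H\|\le\mu/2$.
- **(H2)** $\nu\|g_n\|^r\le\mu/2$ for all $n$.

Put $F_n=f(x_n)-f(x^*)$, with $F_n=0$ after termination. The worst-case *halving time* is

$$N_m(\kappa)=\sup\{N:\ F_{n+N}>F_n/2\ \text{ for some admissible run in }\mathbb R^m\text{ and some }n\}.$$

Positive constants $c$, $C$ and the constants in $O(\cdot)$ may depend on $\mu$ and on the parameters of the method. They never depend on $\kappa$, $f$ or $n$.

For an admissible run, $y_n=G_ns_n$ and $z_n=B_ns_n$, where $G_n$ is the average of the Hessian over the step and $B_n=G_n+\nu\|g_n\|^rI$. Both matrices lie between $H/2$ and $2H$, and both are within $\mu$ of $H$ in norm. Substituting (3) into (2) gives

$$\frac{d_{n+1}}{\theta_{n+1}}=-g_{n+1}+\frac{\langle g_{n+1},B_nd_n\rangle-\hat t_n\langle g_{n+1},d_n\rangle}{\langle d_n,B_nd_n\rangle}\,d_n, \tag{5}$$

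where $\hat t_n=t_n$ if the candidate is rejected and $\hat t_n=\chi/\theta_{n+1}$ if it is accepted. Define

$$e_n=\frac{\langle g_{n+1},d_n\rangle}{\langle g_n,d_n\rangle}\in[-\sigma,\sigma],\qquad \Gamma_n=\frac{\langle g_n,d_n\rangle^2}{\langle d_n,Hd_n\rangle\langle g_n,H^{-1}g_n\rangle}.$$

Then

$$\alpha_n=-(1-e_n)\frac{\langle g_n,d_n\rangle}{\langle d_n,G_nd_n\rangle}. \tag{6}$$

If $f$ is quadratic with Hessian $H$, then

$$F_{n+1}=\big(1-(1-e_n^2)\Gamma_n\big)F_n, \tag{7}$$

and the first condition in (1) reads $1+e_n\ge2\delta$. Hence every $e_n\in[-\sigma,\sigma]$ gives a valid step on a quadratic when $\delta\le(1-\sigma)/2$.

**Lemma 1.** *In an admissible run, in any dimension, each $d_n$ is a descent direction, and for $n\ge1$,*

$$F_{n+1}\le(1-c\,\Gamma_n)F_n,\qquad \Gamma_n\ge\frac{c\,\|g_n\|^2}{L\langle g_n,H^{-1}g_n\rangle}\ge\frac c\kappa .$$

*In particular, $N_m(\kappa)\le C\kappa$.*

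*Proof.* Put $d=d_n/\|d_n\|$, $g=g_{n+1}$ and $B=B_n$. Write $g=\gamma d+h$ and $Bd/\langle d,Bd\rangle=d+u$, with $h,u\perp d$. By (2),

$$-\langle g,d_{n+1}\rangle=(\theta_{n+1}-1+p-q)\gamma^2+\theta_{n+1}\|h\|^2-\langle h,\gamma u\rangle+p\|\gamma u\|^2 .$$

By (4), this form is uniformly positive definite in $(\gamma,h,\gamma u)$. Thus

$$-\langle g,d_{n+1}\rangle\ge cZ,\qquad Z=\|g\|^2+\|\gamma u\|^2 .$$

Let $\lambda=\|Bd\|^2/\langle d,Bd\rangle\in[\mu/2,2L]$. In both cases of (5), $0\le\hat t_n\le C\lambda$. The right side of (5) is the sum of two $B$-orthogonal vectors: a $B$-orthogonal projection of $-g$, and $-\hat t_n\gamma d/\langle d,Bd\rangle$. Its squared $B$-norm is therefore at most

$$2L\|g\|^2+\frac{\hat t_n^{\,2}}{\lambda}\gamma^2(1+\|u\|^2)\le CLZ .$$

Since $\theta_{n+1}\le\tau$ and $Z\ge\|g\|^2$, the bound on $\Gamma_{n+1}$ follows.

Finally, $\nabla^2f\succeq H/2$ gives $F_n\le\langle g_n,H^{-1}g_n\rangle$. Hence (1) and (6) give $F_n-F_{n+1}\ge\frac12\delta(1-\sigma)\Gamma_nF_n$. ∎

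From now until Section 5, let $m=2$ and choose coordinates with $H=\operatorname{diag}(L,\mu)$. Define the possibly infinite slopes $a_n,b_n$ by

$$g_n\parallel(a_n,1),\qquad d_n\parallel(1,-b_n).$$

When they are finite, set

$$v_n=a_n-b_n,\qquad w_n=a_{n+1}-b_n,\qquad J_n=1+a_{n+1}b_n,\qquad P_n=p-\frac q{1+b_n^2}.$$

Note that $P_n$ lies between the positive numbers $p$ and $p-q$.

**Lemma 2.** *If $a_n,b_n$ are finite, then $\Gamma_n\le v_n^2/\kappa$. There are constants $\gamma_0,C_0>0$ such that, if $n\ge1$ and $\Gamma_n\le\gamma_0$, then $a_n,b_n$ are finite and*

$$1+a_n^2+b_n^2\le C_0\kappa\Gamma_n\le C_0v_n^2 .$$

*Proof.* Let $\tan A=a_n/\sqrt\kappa$ and $\tan A'=b_n/\sqrt\kappa$. Then $H^{-1/2}g_n\parallel(\sin A,\cos A)$ and $H^{1/2}d_n\parallel(\cos A',-\sin A')$. Hence

$$\Gamma_n=\sin^2(A-A')\le(\tan A-\tan A')^2,$$

which is the first assertion. Lemma 1 gives $\sin^2A+\kappa^{-1}\cos^2A\le C\Gamma_n$. Also $|\sin A'|\le|\sin A|+\sqrt{\Gamma_n}$. For small $\Gamma_n$ it follows that $\kappa^{-1}+\tan^2A+\tan^2A'\le C_0\Gamma_n$. ∎

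**Lemma 3.** *Let $R\ge1$ and $|a_n|,|b_n|\le R$, and let $\omega=R^2/\kappa$ be sufficiently small. Then the following statements hold.*

*(a) The slope $a_{n+1}$ is finite, and $w_n=e_nv_n(1+O(\omega))$.*

*(b) If $|a_{n+1}|\ge\frac1{4(1+p)R}$, then $1-\hat\theta_{n+1}=\dfrac{P_nw_n}{a_{n+1}}(1+O(\omega))$.*

*(c) If $|b_{n+1}|\le R$, then $\hat\theta_{n+1}$ is rejected.*

*(d) Suppose that $\hat\theta_{n+1}$ is rejected, and that $|b_{n+1}|\le R$ or $|J_n|\le R|w_n|$. Then $w_n\ne0$ and*

$$b_{n+1}=b_n-\Lambda_nw_n,\qquad v_{n+1}=(1+\Lambda_n)w_n,\qquad\text{where }\ \Lambda_n=\frac{J_n}{P_nw_n^2}(1+O(\omega)). \tag{8}$$

*Proof.* Put $\hat d=(1,-b_n)$. For $M\in\{G_n,B_n\}$ we have $\|M/L-\operatorname{diag}(1,0)\|\le2/\kappa$. Therefore

$$M\hat d/L=(1,0)+O(R/\kappa),\qquad \langle\hat d,M\hat d\rangle/L=1+O(\omega),\qquad t_n/L=P_n(1+O(\omega)). \tag{9}$$

(a) Write $g_n=s\,(a_n,1)$. By (6),

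$$g_{n+1}/s=(a_n,1)-(1-e_n)v_n\frac{G_n\hat d}{\langle\hat d,G_n\hat d\rangle}.$$

This vector has second coordinate $1+O(\omega)$, and its inner product with $\hat d$ is $e_nv_n$. Since $w_n=\langle(a_{n+1},1),\hat d\rangle$, the assertion follows.

(b) Write $B_n\hat d=L(m_1,m_2)$. By (3),

$$1-\hat\theta_{n+1}=\frac{(t_n-\chi)w_n}{L(a_{n+1}m_1+m_2)}.$$

By (9) and the hypothesis, $a_{n+1}m_1+m_2=a_{n+1}(1+O(\omega))$. Also $\chi/L=O(\omega)$. This proves (b).

(c) Put $T=\hat t_n/L$. Expanding (5) in coordinates gives

$$d_{n+1}\parallel\big(Tw_n-J_nm_2,\ \ J_nm_1-Tw_nb_n\big). \tag{10}$$

Whenever $b_{n+1}=O(R)$, it follows that

$$Tw_n(b_n-b_{n+1})=J_n(m_1-b_{n+1}m_2)=J_n(1+O(\omega)). \tag{11}$$

Suppose that the candidate is accepted. Then $T=O(1/\kappa)$, so (11) gives $J_n=O(\omega)$, that is, $a_{n+1}b_n=-1+O(\omega)$. Hence $|a_{n+1}|\ge1/(2R)$ and $w_n/a_{n+1}=(1+b_n^2)(1+O(\omega))$. By (b) and (4),

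$$\hat\theta_{n+1}=1-(p-q+pb_n^2)(1+O(\omega))<\theta_{\min},$$

which is a contradiction.

(d) Now $T=P_n(1+O(\omega))$. If $w_n=0$, then $J_n=1+b_n^2\ne0$. This contradicts (11) under the first hypothesis, and it contradicts the second hypothesis directly. Under the second hypothesis, the first coordinate in (10) is $w_n(T+O(\omega))$, so $b_{n+1}=O(R)$. Thus (11) holds in both cases, and it gives (8). ∎

## 3. A threshold for the Wolfe parameter and the convergence analysis

We first show that unproductive steps cannot persist when $\sigma$ is small. The tool is a Lyapunov function of indefinite sign, a device familiar from hyperbolic dynamics [12]. Put

$$\xi_c=\frac p{1-\theta_{\min}}-1\in(0,\infty],\qquad \Theta(\ell,X)=\max\Big\{\frac\ell4,\ \sup_{0\le\xi\le X}\big(2\xi-\ell\xi(1+\xi)\big)\Big\}.$$

The function $\Theta$ is continuous for $\ell>0$ and $X\in(0,\infty]$.

**Proposition 4.** *Let $q\ge0$. Suppose that for some $\ell\in(0,1/p)$,*

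$$(1-\ell p)\Big(\frac1\sigma-1\Big)>\Theta(\ell,\xi_c). \tag{12}$$

*Then there is a constant $\gamma>0$ such that no admissible planar run has more than $C\log\kappa$ consecutive indices with $\Gamma_n\le\gamma$.*

*Proof.* Choose $\ell'<\ell$ so close to $\ell$ that, with $c_1=(\ell-\ell')p$,

$$(1-\ell p)\Big(\frac1\sigma-1\Big)>\Theta(\ell',\xi_c)+2c_1. \tag{13}$$

Let $\gamma\le\gamma_0$, and call an index $n\ge1$ *slow* if $\Gamma_n\le\gamma$. In this proof, $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly in $\kappa$, $f$ and $n$. For slow $n$ define

$$V_n=(1-\ell p)|v_n|-|b_n| .$$

Suppose that $n$ and $n+1$ are slow. By Lemma 2, we may apply Lemma 3 with $R^2=C_0\gamma\kappa$ and $\omega=C_0\gamma$. Thus the candidate is rejected and (8) holds. Put $\xi=b_n/w_n$.

Completing the square in $1/w_n$, and using $q<p$, we have

$$\frac{J_n}{w_n^2}=\frac{1+b_n^2}{w_n^2}+\frac{b_n}{w_n}\ge-\frac{b_n^2}{4(1+b_n^2)},\qquad P_n\ge\frac{pb_n^2}{1+b_n^2}.$$

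Therefore

$$p\Lambda_n\ge-\tfrac14-o(1), \tag{14}$$

and in particular $1+\Lambda_n>0$.

Now suppose that $\xi>0$. Since $J_n/w_n^2=w_n^{-2}+\xi(1+\xi)$ and $P_n\le p$,

$$p\Lambda_n\ge(1-o(1))\,\xi(1+\xi). \tag{15}$$

Moreover, $J_n\ge1$ and $|b_n-b_{n+1}|\le2R$, so (8) gives $|a_{n+1}|\ge|w_n|\ge1/(4pR)$. Lemma 3(b) then yields

$$\hat\theta_{n+1}=1-\frac{P_n(1+o(1))}{1+\xi}<1 .$$

This candidate was rejected, so it is below $\theta_{\min}$. Hence $\xi\le\xi_c+o(1)$.

Using (14) when $\xi\le0$, and (15) with the last bound when $\xi>0$, we obtain

$$\xi+|\xi|-\ell'p\Lambda_n\le\Theta(\ell',\xi_c)+o(1). \tag{16}$$

On the other hand, Lemma 3(a) and $|e_n|\le\sigma$ give

$$V_n\ge|w_n|\Big(\frac{1-\ell p}\sigma-|\xi|-o(1)\Big).$$

By (8), $-|b_{n+1}|\le|w_n|(\xi-\Lambda_n)$, and so

$$V_{n+1}\le|w_n|\big(1-\ell p+\xi-\ell p\Lambda_n\big).$$

Subtract these inequalities and use (13) and (16). For a fixed, sufficiently small $\gamma$,

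$$V_n-V_{n+1}\ge|w_n|\big(2c_1-o(1)+c_1\Lambda_n\big)\ge c_1|v_{n+1}|.$$

Lemma 2 gives $1+|V_{n+1}|\le C|v_{n+1}|$. Consequently,

$$V_n\ge V_{n+1}+c\,(1+|V_{n+1}|).$$

The derivative of $\operatorname{arsinh}x$ is at least $1/(1+|x|)$. Hence $\operatorname{arsinh}V_n$ decreases by at least $c/(1+c)$ from one slow index to the next. Since $|V_n|\le3R\le C\sqrt\kappa$ at slow indices, the assertion follows. ∎

Define $\sigma_*=\max\{\sigma_{\rm sp},\sigma_{\rm DL}\}$, where

$$\sigma_{\rm sp}=\frac{1-\theta_{\min}}{2p-1+\theta_{\min}},\qquad
\sigma_{\rm DL}=\begin{cases}\dfrac1{4p-1},&p\ge\frac34,\\[2mm]\dfrac{4-4p}{5-4p},&p<\frac34 .\end{cases}$$

**Theorem 5.** *If $q\ge0$ and $\sigma<\sigma_*$, then $N_2(\kappa)\le C\log\kappa$.*

*Proof.* We verify (12).

If $\sigma<\sigma_{\rm sp}$, then $1/\sigma-1>2\xi_c$, and every sufficiently small $\ell$ works.

Suppose next that $\sigma<\sigma_{\rm DL}$. For $\ell\le1$ we have $\Theta(\ell,\xi_c)\le(2-\ell)^2/(4\ell)$. If $p\ge\frac34$, take $\ell=2/(4p-1)$. Then (12) follows from $1/\sigma-1>4p-2$. If $p<\frac34$, take $\ell=1$. Then (12) follows from $(1-p)(1/\sigma-1)>\frac14$.

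By Proposition 4 and Lemma 1, every block of $C\log\kappa$ steps contains a step that reduces $F_n$ by a fixed factor. A bounded number of blocks therefore halves $F_n$. ∎

**Remark 6.** The proofs so far use $d_0=-g_0$ only to know that $d_0$ is a descent direction. They therefore apply to a tail of any run that converges to a nondegenerate local minimizer $x^*$ of a $C^2$ function of two variables, with $H=\nabla^2f(x^*)$. Under the hypotheses of Theorem 5, such a run satisfies

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le1-\frac c{\log\kappa}.$$

We turn to lower bounds. The line search will be used to prescribe the ratio $\xi=b_n/w_n$. For $b>0$, put

$$P(b)=p-\frac q{1+b^2},\qquad \Lambda(b,\xi)=\frac{\xi(1+\xi)+\xi^2/b^2}{P(b)} .$$

**Lemma 7.** *Let $\delta\le(1-\sigma)/2$. Let $\mathcal I\subset(0,\infty)$ be a compact interval, and let $\mathcal S\subset\mathcal I\times((-1,\infty)\setminus\{0\})$ be a compact set that projects onto $\mathcal I$. Put $\xi_0=\min_{\mathcal S}|\xi|$. Suppose that every $(b,\xi)\in\mathcal S$ satisfies the following conditions, with $\Lambda=\Lambda(b,\xi)$:*

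- *(C1) $b\,|1-\Lambda/\xi|$ lies in the interior of $\mathcal I$;*
- *(C2) $|\Lambda-\xi|<\sigma\xi_0(1+\Lambda)$;*
- *(C3) $1-P(b)/(1+\xi)<\theta_{\min}$.*

*Then, for all large $\kappa$, the function $f(x)=\frac12\langle x,Hx\rangle$ has admissible runs, starting arbitrarily near $0$, such that*

$$F_1\ge cF_0,\qquad F_{n+1}\ge(1-C/\kappa)F_n\quad\text{for all }n\ge1. \tag{17}$$

*Proof.* By compactness, (C2) still holds with some $\sigma'<\sigma$ in place of $\sigma$. We construct a run such that, for a constant $R$ and all $n\ge1$,

$$|b_n|\in\mathcal I,\qquad |b_n|\le\sigma'\xi_0|v_n|,\qquad |a_n|\le R. \tag{18}$$

*The first step.* Fix an interior point $\rho$ of $\mathcal I$ and a number $e_0\in(0,\sigma]$. Take $g_0=\varepsilon(\rho/\kappa,1)$, with $\varepsilon>0$ so small that $\nu\|\nabla f\|^r\le\mu/\kappa$ on the initial level set. As $\kappa\to\infty$,

$$g_0/\varepsilon\to(0,1),\qquad B_0g_0/\varepsilon\to\mu(\rho,1),\qquad g_1/\varepsilon\to\big(-(1-e_0)\rho,\ e_0\big).$$

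Also $\hat t_0$ is bounded independently of $e_0$ and $\kappa$. From (5) we get

$$a_1=-\frac{(1-e_0)\rho}{e_0}+o(1),\qquad b_1=\rho+\frac{\hat t_0e_0}{\mu(1-e_0)\rho}+o(1).$$

Thus (18) holds for $n=1$ if $e_0$ is a small constant and $R$ and $\kappa$ are large. By (7), $F_1\ge e_0^2F_0$.

*The later steps.* Enlarge the constant $R$ so that, throughout $\mathcal S$,

$$b\le R,\qquad \frac1R\le\frac{b(1+\xi)}{|\xi|}\le R,\qquad \Big|1+\frac{b^2(1+\xi)}\xi\Big|\le\frac{Rb}{|\xi|}.$$

Assume (18), and choose $\xi$ with $(|b_n|,\xi)\in\mathcal S$. Lemma 3 applies with $\omega=O(1/\kappa)$. Since $|b_n/\xi|\le\sigma'|v_n|$, part (a) and the intermediate value theorem give an $e_n\in[-\sigma,\sigma]$ with $w_n=b_n/\xi$. Then $a_{n+1}=b_n(1+\xi)/\xi$.

By (C3) and part (b), the candidate is rejected. By part (d),

$$b_{n+1}=b_n\Big(1-\frac{\Lambda_n}\xi\Big),\qquad \frac{b_{n+1}}{v_{n+1}}=\frac{\xi-\Lambda_n}{1+\Lambda_n},\qquad \Lambda_n=\Lambda(|b_n|,\xi)+O(1/\kappa).$$

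Conditions (C1) and (C2) now give (18) for $n+1$. By compactness, the required size of $\kappa$ does not depend on $n$.

Finally, $\Gamma_n\le4R^2/\kappa$ by Lemma 2, and (17) follows from (7). ∎

**Theorem 8.** *Let $\delta\le(1-\sigma)/2$ and let $\kappa$ be large. Then $N_2(\kappa)\ge c\log\kappa$. Moreover, there are runs on quadratics that satisfy (17), and hence $c\kappa\le N_2(\kappa)\le C\kappa$, in each of the following cases:*

- *(i) $p>\frac12$, $\theta_{\min}>\frac12$ and $\sigma>\frac1{4p-1}$;*
- *(ii) $p<\frac34$, $\theta_{\min}>\sqrt{1-p}$ and $\sigma>\sqrt{1-p}$;*
- *(iii) $q=0$, $\theta_{\min}\le\frac12$ and $\sigma>\sigma_{\rm sp}$.*

*Proof.* For (i) and (ii), we first find two values $\xi_\pm$ that satisfy (C2) and (C3) at $b=\infty$, where $P=p$ and $\Lambda=\xi(1+\xi)/p$. We also require that their multipliers $A_\pm=|1-(1+\xi_\pm)/p|$ satisfy $0<A_-<1<A_+$.

In case (i), the value $\xi=2p-1$ has $\Lambda=2\xi$ and multiplier $1$. At this value,

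$$\frac{|\Lambda-\xi|}{1+\Lambda}=\frac\xi{4p-1}<\sigma\xi,\qquad 1-\frac p{1+\xi}=\frac12<\theta_{\min}.$$

So any $\xi_-<2p-1<\xi_+$ sufficiently close to $2p-1$ will do.

In case (ii), let $k=\sqrt{1-p}>\frac12$ and $\xi_\pm=\pm k$. For both values, $\Lambda=\xi/(1-\xi)$. Therefore

$$\frac{|\Lambda-\xi|}{1+\Lambda}=k^2<\sigma k,\qquad 1-\frac p{1+\xi}=\xi<\theta_{\min},\qquad A_\pm=\frac k{1\mp k}.$$

In both cases, take $\mathcal I=[A_-M/2,\,2A_+M]$ and

$$\mathcal S=\big([A_-M/2,\,M]\times\{\xi_+\}\big)\cup\big([M,\,2A_+M]\times\{\xi_-\}\big).$$

For a large constant $M$, conditions (C1)–(C3) hold, and Lemma 7 applies.

In case (iii), we have $\max\{0,p-1\}<\xi_c\le2p-1$ and $\sigma(1+2\xi_c)>1$. Choose $\xi<\xi_c$ with $\xi>\max\{0,p-1\}$ and $\sigma(1+2\xi)>1$. Then (C3) holds. The map in (C1) is

$$b\mapsto Ab+\frac\xi{pb},\qquad A=\frac{1+\xi}p-1\in(0,1).$$

It has a fixed point $b_*>0$, with derivative $2A-1\in(-1,1)$ there. At $b_*$ we have $\Lambda=2\xi$, so (C2) holds. Lemma 7 applies with $\mathcal S=\mathcal I\times\{\xi\}$, where $\mathcal I$ is a short interval centered at $b_*$.

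In all three cases, the upper bound comes from Lemma 1.

It remains to prove the logarithmic lower bound. On the same quadratic, take a small $x_0$ with $a_0=\kappa^{1/4}$, so that $b_0=-\kappa^{-1/4}$. Use $e_n=\sigma$ at every step, and put $h_n=|b_n|+1/|v_n|$.

Suppose that $|v_n|\le2\kappa^{1/4}$ and $h_n\le\kappa^{-1/8}$. Lemma 3 with $R=3\kappa^{1/4}$ gives, as $\kappa\to\infty$,

$$w_n=\sigma v_n(1+o(1)),\qquad \hat\theta_{n+1}=1-p+q+o(1)<\theta_{\min},\qquad |J_n/w_n|\le Ch_n .$$

By (8), $v_{n+1}=\sigma v_n(1+o(1))$ and $h_{n+1}\le Ch_n$. Since $h_0\le2\kappa^{-1/4}$, both suppositions persist for $c\log\kappa$ steps. At each of these steps $\Gamma_n\le4\kappa^{-1/2}$, so by (7) the error is not halved. ∎

**Corollary 9.** *Let $\delta\le(1-\sigma)/2$. Suppose that either*

$$p\ge\tfrac34,\quad q\ge0,\quad\theta_{\min}>\tfrac12,\qquad\text{or}\qquad q=0,\quad\theta_{\min}\le\tfrac12 .$$

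*Then*

$$\sigma_*=\frac{1-\bar\theta}{2p-1+\bar\theta},\qquad\bar\theta=\min\{\theta_{\min},\tfrac12\},$$

*and, as $\kappa\to\infty$,*

$$N_2(\kappa)\asymp\log\kappa\ \text{ if }\sigma<\sigma_*,\qquad N_2(\kappa)\asymp\kappa\ \text{ if }\sigma>\sigma_* .$$

*Proof.* The number $\sigma_{\rm sp}$ decreases with $\theta_{\min}$ and equals $1/(4p-1)$ at $\theta_{\min}=\frac12$. Also $\sigma_{\rm DL}\le1/(4p-1)$, which for $p<\frac34$ is equivalent to $(4p-3)^2\ge0$. This gives the formula for $\sigma_*$. Now apply Theorem 5 and Theorem 8(i), (iii). ∎

## 4. Comparison of particular methods

Table 1 specializes these results. As before, the lower bounds assume $\delta\le(1-\sigma)/2$. The first two rows refer to the formulas without truncation or restarts.

| Method | $(p,q)$ | $\theta_{\min}$ | $N_2\asymp\log\kappa$ for $\sigma$ below | $N_2\asymp\kappa$ for $\sigma$ above |
|---|---|---|---|---|
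| Hager–Zhang | $(2,0)$ | not spectral | $1/7$ | $1/7$ |
| Dai–Kou | $(1,0)$ | not spectral | $1/3$ | $1/3$ |
| MSCG, $\eta\le\frac14$ | $(1,0)$ | $\frac14+\eta$ | $\frac{3-4\eta}{5+4\eta}$ | $\frac{3-4\eta}{5+4\eta}$ |
| MDDLSCG as tested in [16] | $(0.4,0.2)$ | $0.826$ | $12/17\approx0.706$ | $\sqrt{0.6}\approx0.775$ |

*Table 1. Line search tolerances in the plane.*

Thus the parameters tested in [16] tolerate a strictly larger line search error than MSCG does. The next result isolates the contribution of the spectral parameter.

**Corollary 10.** *Let $\sqrt3/2\le\sigma<1$ and $\delta\le(1-\sigma)/2$.*

*(a) If $\theta_n\equiv1$, then $N_2(\kappa)\asymp\kappa$ for all $p>\frac14>q$.*

*(b) MDDLSCG with $p=\frac12$, $q=0$ and $0<\eta<\frac{1-\sigma}{2(1+\sigma)}$ has $N_2(\kappa)\asymp\log\kappa$.*

*Proof.* (a) Here $\theta_{\min}=1$. Apply Theorem 8(i) if $p\ge\frac34$. Otherwise apply Theorem 8(ii), noting that $\sqrt{1-p}<\sqrt3/2$.

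(b) Here $\sigma_{\rm sp}=(1-2\eta)/(1+2\eta)>\sigma$, so Theorems 5 and 8 apply. ∎

**Remark 11.** The mechanism is easy to see in the limit $\kappa=\infty$, with $(p,q)=(1,0)$ and $\nu=\chi=0$. Let

$$g_n=(-3,1),\qquad d_n=(2,-2),\qquad g_{n+1}=(3,1),$$

so that $e_n=-\frac12$. The Dai–Kou formula gives $d_{n+1}=(-2,-2)$. The new state is the mirror image of the old one, so the iteration can zigzag across the valley indefinitely. The spectral candidate here is $\frac13$. MSCG with small $\eta$ accepts it and obtains $d_{n+1}=(0,-\frac43)$, which points along the valley.

**Beale function.** Remark 6 applies at the minimizer $(3,0.5)$, where $\kappa\approx162$. For MDDLSCG, Table 1 of [16] reports 36–53 iterations at $\sigma=0.1,0.2,0.4,0.6$, and 64–67 iterations at $\sigma=0.8,0.9$. The two groups fall on the two sides of the interval $[0.706,0.775]$. This agreement is only suggestive, because our results concern the worst admissible steps as $\kappa\to\infty$.

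## 5. Application to smoothed denoising, and higher dimensions

Suppose that $f$ is a quadratic on $\mathbb R^m$ whose Hessian has only the eigenvalues $\mu$ and $L$. A run then stays in the plane through $x^*$ spanned by the two spectral components of $g_0$. All the planar results therefore hold for such functions.

An example is the smoothed $\ell_1$ model used in [16],

$$f(x)=\tfrac12\|Ax-b\|^2+\varrho\sum_i\psi_\lambda(|x_i|),$$

in the denoising case $A^TA=I$. Here $\varrho>0$, and the Huber function $\psi_\lambda(t)$ equals $t^2/(2\lambda)$ for $t<\lambda$ and $t-\lambda/2$ otherwise. Assume that the numbers $|x_i^*|$ occur on both sides of $\lambda$ and that none equals $\lambda$. On a small level set, $f$ is then quadratic with Hessian eigenvalues $1$ and $1+\varrho/\lambda$. For runs started in that set, under the hypotheses of Corollary 9, the worst-case halving time is of order $\log(\varrho/\lambda)$ below the threshold and of order $\varrho/\lambda$ above it.

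A third eigenvalue removes the threshold. It is classical that CG loses finite termination after a nonstandard start [5, 14]. In the following construction the modified secant vector supplies such a start.

**Proposition 12.** *Let $m\ge3$, $\nu>0$ and $\delta\le\frac12$. Then $N_m(\kappa)\asymp\kappa$ for every $\sigma$ and all parameters satisfying (4).*

*Proof.* By Lemma 1, it suffices to prove the lower bound, and we may take $m=3$. We use exact searches, so that $\theta_n=1$ and $t_n$ plays no role. Rescaling $f$ and $\nu$, we may assume $\mu=1$. Let $f(x)=\frac12\langle x,Hx\rangle$ with $H=\operatorname{diag}(1,2,\kappa)$, and put

$$u=(0,-2^{-1/2},\kappa^{-1/2}),\qquad \hat d=(0,2^{-1/2},\kappa^{-1/2}),\qquad \hat g=(\sqrt{\kappa+2},-\sqrt2,\sqrt\kappa).$$

Take $g_0=\varepsilon(u+(h,0,0))$, and let $\zeta=\nu\|g_0\|^r$. Near $(h,\zeta)=(0,0)$, the vectors $g_2/\varepsilon$ and $d_1/\varepsilon$ are smooth functions of $(h,\zeta)$. At $(0,0)$ the method is linear CG in a plane, so $g_2=0$ and $d_1\parallel\hat d$.

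The scalars $\alpha_0,\alpha_1$ and the coefficient $\beta_0$ of $d_0$ in (2) are even in $h$. Hence the $h$-derivative of $g_2/\varepsilon$ at the origin is $\big(\frac12(1-\kappa^{-1}),0,0\big)$. The $\zeta$-derivative has first coordinate zero and is orthogonal to $\hat d$. It is nonzero, because

$$\langle g_2,d_0\rangle=\alpha_1\langle d_1,Hd_0\rangle=-\zeta\alpha_1\beta_0\|d_0\|^2,$$

and $\alpha_1\beta_0>0$ at the origin. So we may choose $h$ to be a constant multiple of $\varepsilon^r$ such that $\varepsilon^{-1-r}g_2$ tends to a nonzero multiple of $\hat g$ as $\varepsilon\to0$.

After rescaling, any fixed number of further steps converges to the steps of the method with $\nu=0$ started from

$$g_2=\hat g,\qquad d_2=-\hat g+\tfrac{\kappa-2}2\,\hat d,$$

provided that the limiting gradients do not vanish. In this limiting run, consecutive directions are conjugate. Hence, for $n\ge2$, the gradient $g_{n+1}$ is orthogonal to $d_n$, $d_{n-1}$ and $g_n$, and $\beta_n=\|g_{n+1}\|^2/\|g_n\|^2$. Put $\phi_n=\langle g_n,H^{-1}g_n\rangle$ and

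$$D_n=\frac{\phi_n\|d_n\|^2}{\|g_n\|^4}+\frac{\langle g_n,H^{-1}d_n\rangle}{\|g_n\|^2}.$$

Using $\phi_{n+1}=\phi_n-\alpha_n\|g_n\|^2$, $g_{n+1}=g_n+\alpha_nHd_n$ and $d_{n+1}=-g_{n+1}+\beta_nd_n$, we find that

$$D_n=\frac{\phi_{n+1}\|d_n\|^2}{\|g_n\|^4}+\frac{\langle g_{n+1},H^{-1}d_n\rangle}{\|g_n\|^2}=D_{n+1}.$$

Direct substitution gives $D_2=(\kappa-2)^2/(32(\kappa+2))$. Since $H\succeq I$, the Cauchy–Schwarz inequality gives $D_n\le\Gamma_n^{-1}+\Gamma_n^{-1/2}\le2/\Gamma_n$. Thus $\Gamma_n\le C/\kappa$ for all $n\ge2$. By (7), for large $\kappa$ the limiting gradients never vanish, and halving the error takes at least $c\kappa$ steps. The same holds for the actual run when $\varepsilon$ is small. ∎

## 6. Conclusions

In the plane, the parameters of the Dai–Liao spectral method determine how inexact the line search may be before the worst-case halving time changes from order $\log\kappa$ to order $\kappa$. Corollary 9 locates this change exactly for a range that includes the Hager–Zhang and Dai–Kou formulas, MSCG, and MDDLSCG with $q=0$, $p>\frac12$ and small $\eta$. The spectral parameter can strictly raise the threshold. For loose searches such as $\sigma=0.9$, no member of the family has a logarithmic bound without it.

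We have not determined the behavior at $\sigma=\sigma_*$, or the exact threshold outside the range of Corollary 9. In particular, for $(p,q)=(0.4,0.2)$ the interval $12/17\le\sigma\le\sqrt{0.6}$ remains open.
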